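# Revisiting the Privacy of Logistic signSGD: A Counterexample and a Short Proof of the Sharp Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-signLoSGD protects training data by adding Logistic noise of scale $s$ to a clipped gradient and releasing only the signs. The main theorem of Jang, Hwang, and Yang (2024) bounds its log-moments of privacy loss by $\lambda(\lambda+1)q^2/(50s^2)$, where $q$ is the sampling rate. This theorem cannot be proved at its stated strength, because it is false: a single output bit gives a counterexample. We therefore ask: "*What is the best true bound of this form, and how simply can it be proved?*" In the model used in their calculation, the bound holds with $8$ in place of $50$, without their restriction on $s$, and $8$ is optimal. Both facts follow from one identity, obtained from Rolle's theorem. We also determine the optimal dimension-free bound at integer orders under Poisson sampling, and we correct the accompanying convergence theorem.

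## 1. Introduction

Distributed training must limit both what gradients reveal and how many bits they occupy. DP-SGD addresses the first concern by clipping and perturbing gradients (Abadi et al., 2016). signSGD addresses the second by sending one bit per coordinate (Bernstein et al., 2018). Jang, Hwang, and Yang (2024), abbreviated JHY below, combine the two using Logistic noise.

Their theoretical case for this noise rests on their Theorem 3.5, which we take as their main theorem. It concerns the worst-case log-moment $\alpha_{\mathcal E}(\lambda)$ of the privacy loss of one step, and asserts that

$$
s<\frac{\sqrt3}{16\pi q}
\quad\Longrightarrow\quad
\alpha_{\mathcal E}(\lambda)\le\frac{\lambda(\lambda+1)q^2}{50s^2}. \tag{1}
$$

**Statement (1) is false**, as Section 3.1 shows. The search for a simpler proof thus becomes the following question:

> "*Which constant belongs in (1), and what is the most direct way to find it?*"

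Our answer treats the log-moment as a function of its order. This function vanishes at $-1$ and $0$ because probabilities sum to one, and its second derivative is explicit. Rolle's theorem then gives the factor $\lambda(\lambda+1)$, the correct constant, and its optimality together.

**Novelty.** The corrected upper bound alone can be deduced from the theory of bounded-range mechanisms (Cesar & Rogers, 2021). Our contribution is the refutation of (1) and a direct proof that gives matching upper and lower bounds from one equality. That proof uses no concentration inequality, composition theorem, or search for a worst-case pair of gradients. The extension to sampling uses known methods, credited in Section 2.3.

**Summary of our findings.**

- **Counterexample:** Statement (1) fails in every dimension, whether $q$ rescales the sensitivity or is an actual sampling probability.
- **Sharp replacement:** With rescaled sensitivity, the optimal dimension-free bound is $\lambda(\lambda+1)q^2/(8s^2)$ for all $\lambda,q,s$ (Theorem 3.1). Appendix A contains the whole proof.
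- **Actual sampling:** Under Poisson sampling, no absolute constant repairs (1). At integer orders, the optimal bound is that of the sampled Gaussian mechanism with $\sigma=2s$ (Theorem 3.3).
- **Convergence:** JHY's Theorem 3.6 fails when clipping is active. We prove a version with a bias term, which recovers their inequality with a dimension-dependent constant when clipping is inactive (Theorem 3.4).

## 2. Backgrounds and Related Works

This section fixes the mechanism and the meaning of $q$, and then describes the closest earlier arguments.

### 2.1. The Logistic Mechanism

Per-example gradients in $\mathbb R^N$ are clipped by $\operatorname{Clip}(\mathbf g)=\mathbf g/\max(1,\|\mathbf g\|_2/C)$ and summed over a mini-batch. The sum is passed to the following mechanism, which is the one in JHY's Definition 3.3 and Algorithm 2.

**Definition 2.1 (Logistic mechanism).** For $\mathbf g\in\mathbb R^N$, let $\mathcal E(\mathbf g)=\operatorname{sign}(\mathbf g+C\mathbf l)$. The coordinates of $\mathbf l$ are independent, with distribution function $u\mapsto1/(1+e^{-u/s})$.

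Put $\mathbf x=\mathbf g/(2sC)$. The $i$-th output equals $v_i$ with probability $1/(1+e^{-2v_ix_i})$, so the output law is

$$
P_{\mathbf x}(\mathbf v)=\prod_{i=1}^N\frac{e^{v_ix_i}}{2\cosh x_i},
\qquad \mathbf v\in\{-1,1\}^N. \tag{2}
$$

### 2.2. Moments of the Privacy Loss

For positive probability mass functions $P,Q$ and real $\lambda$, write

$$
\Lambda_\lambda(P\|Q)=\log\sum_{\mathbf v}P(\mathbf v)^{1+\lambda}Q(\mathbf v)^{-\lambda}. \tag{3}
$$

The moments accountant of Abadi et al. (2016) adds the worst-case values of (3) over the training steps. There are two ways for the rate $q\in(0,1]$ to enter.

**Definition 2.2 (Rescaled moment).** Let $\alpha_N^{\rm res}(\lambda)$ be the supremum of (3) over the laws of $\mathcal E(\mathbf g)$ and $\mathcal E(\mathbf g')$ with $\|\mathbf g-\mathbf g'\|_2\le qC$. Equivalently,

$$
\alpha_N^{\rm res}(\lambda)=\sup_{\|\mathbf x-\mathbf y\|_2\le q/(2s)}\Lambda_\lambda(P_{\mathbf x}\|P_{\mathbf y}).
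$$

This is the model of JHY's calculation. Their equations (19) and (27) evaluate (3) at $x_i=-y_i=q/(4s\sqrt N)$. The constraint printed after their equation (26) is $\|\mathbf g-\mathbf g'\|_2\le C$. Reading it literally only enlarges the supremum, so our counterexample covers that reading too.

**Definition 2.3 (Sampled moment).** Include each record in the mini-batch independently with probability $q$, and apply $\mathcal E$ to the sum of clipped gradients. Let $\alpha_N^{\rm sam}(\lambda)$ be the supremum of (3) over the resulting output laws. The supremum ranges over arbitrary per-example gradients and all ordered pairs of datasets that differ by adding or removing one record.

### 2.3. Earlier Arguments

**Bounded range.** Cesar and Rogers (2021) show that a privacy loss confined to an interval of length $\rho$ has log-moment at most $\lambda(\lambda+1)\rho^2/8$. They combine Hoeffding's lemma with a bound on the mean loss due to Dong et al. (2020). Applying their result to each bit, with $\rho_i=|g_i-g_i'|/(sC)$, and composing gives the upper half of Theorem 3.1. Harrison and Manurangsi (2026) give the exact concentrated-privacy parameter of the bounded-range class.

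The simplest earlier proof we know is that of Rogers and Steinke (2021). It applies Hoeffding's lemma at order $\lambda$, and again at order $-1$ to control the mean. We take the use of order $-1$ from them. Our argument removes Hoeffding's lemma, the separate estimate of the mean, and the reduction to bounded range. Because it yields an equality, it also proves sharpness.

**Exponential families.** Expressing (3) through a log-partition function is classical, and Geumlek et al. (2017) use it for privacy. Our use of Rolle's theorem is the textbook derivation of the error in linear interpolation.

**Sampling and signs.** The binomial expansion of sampled moments appears in Mironov et al. (2019) and Zhu and Wang (2019). Steinke (2022, Theorem 34) treats both orders of the datasets for general mechanisms, and Appendix C reproduces his convexity argument. Jin and Dai (2025) quantify privacy amplification by the sign function and revisit the comparison of Gaussian and Logistic noise. We claim no priority for such comparisons.

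## 3. Main Results

We first test (1) on one bit. We then state the corrected privacy and convergence results, whose proofs are in the appendices.

### 3.1. Motivation: A One-Bit Counterexample

Take $q=0.01$, $s=1$, $\lambda=1$, and any $N$. The hypothesis of (1) holds because $\sqrt3/(16\pi q)>3$. The claimed bound is $4\cdot10^{-6}$.

A zero gradient gives the uniform output law $Q$. Suppose that $P$ differs from $Q$ only in giving the first bit mean $m$, so that $P(\mathbf v)=(1+mv_1)Q(\mathbf v)$. Then

$$
\Lambda_1(P\|Q)=\log\mathbb E_Q(1+mv_1)^2=\log(1+m^2).
$$

Such a law occurs in both models.

- In the rescaled model, the gradient $qC\mathbf e_1$ gives $m=\tanh(q/2)\ge q\tanh(1/2)$, by concavity.
- In the sampled model, give one record the gradient $C\mathbf e_1$ and all others gradient zero. Then $m=q\tanh(1/2)$.

Since $\tanh(1/2)>0.46$, both moments are at least

$$
\log(1+0.0046^2)>2\cdot10^{-5}.
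$$

This is five times the claimed bound. The second example also works for fixed-size batches under replacement of a record, since it uses only the inclusion probability $q$.

### 3.2. The Sharp Moment Bound

The correct statement comes from a mean-value formula. For all $\mathbf x,\mathbf y\in\mathbb R^N$ and $\lambda>0$, with $\mathbf h=\mathbf x-\mathbf y$, there is a $\tau\in(-1,\lambda)$ such that

$$
\Lambda_\lambda(P_{\mathbf x}\|P_{\mathbf y})
=\frac{\lambda(\lambda+1)}2\sum_{i=1}^N\frac{h_i^2}{\cosh^2(x_i+\tau h_i)}. \tag{4}
$$

The denominators are at least one. They are close to one when the gradients are spread over many coordinates.

**Theorem 3.1 (Sharp bound for the Logistic mechanism).** *For every $N\ge1$, $s>0$, $q\in(0,1]$, and real $\lambda>0$,*

$$
\frac{\lambda(\lambda+1)q^2}{8s^2}\,
\operatorname{sech}^2\!\left(\frac{(\lambda+1)q}{2s\sqrt N}\right)
\le\alpha_N^{\rm res}(\lambda)
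\le\frac{\lambda(\lambda+1)q^2}{8s^2}. \tag{5}
$$

The two sides meet as $N\to\infty$. Hence no restriction on $\lambda,q,s$ permits a smaller dimension-free bound. For a fixed dimension, we can locate the range in which JHY's inequality holds, up to a constant factor.

**Corollary 3.2 (Range of the constant 50).** *The inequality $\alpha_N^{\rm res}(\lambda)\le\lambda(\lambda+1)q^2/(50s^2)$ is false if $(\lambda+1)q\le3s\sqrt N$, and true if $(\lambda+1)q\ge50s\sqrt N$.*

### 3.3. From Rescaling to Sampling

A sampled record contributes its whole gradient with probability $q$. Its effect is therefore a mixture of two output laws, and (4) controls this mixture as well.

**Theorem 3.3 (Sharp bound under Poisson sampling).** *Let $\lambda\ge1$ be an integer, let $c=1/(8s^2)$, and define*

$$
\Gamma(\lambda)=\log\mathbb E\,e^{cK(K-1)},\qquad K\sim\operatorname{Binomial}(\lambda+1,q).
$$

*Then $\alpha_N^{\rm sam}(\lambda)\le\Gamma(\lambda)$ for every $N$, and $\alpha_N^{\rm sam}(\lambda)\to\Gamma(\lambda)$ as $N\to\infty$. Moreover,*

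$$
1\le\frac{\Gamma(\lambda)}{\lambda(\lambda+1)q^2/(8s^2)}
\le e^{2c}\bigl(1-q+qe^{(\lambda+2)c}\bigr)^{\lambda-1}. \tag{6}
$$

For fixed $\lambda$, the bounds for the two models thus agree asymptotically as $s\to\infty$. For small $s$ they can be far apart, since

$$
\Gamma(1)=\log\!\left(1+q^2\bigl(e^{1/(4s^2)}-1\bigr)\right). \tag{7}
$$

Fix $s$ and let $q\to0$. The hypothesis of (1) eventually holds, while $s^2\Gamma(1)/q^2\to s^2(e^{1/(4s^2)}-1)$. This limit is unbounded as $s\to0$. Consequently, no positive constant in place of $50$ makes (1) true for the sampled algorithm.

### 3.4. Convergence Analysis

**Setting.** Let the loss satisfy $\mathcal L\ge\mathcal L^*$ and, for some $\vec\beta$ with positive entries,

$$
\mathcal L(\theta+\mathbf u)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\mathbf u\rangle+\frac12\sum_i\beta_iu_i^2
\qquad\text{for all }\theta,\mathbf u. \tag{8}
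$$

Given the past, draw $B$ independent copies $\mathbf g_{t,j}$ of a stochastic gradient with mean $\nabla\mathcal L(\theta_t)$ and $\mathbb E\|\mathbf g_{t,j}-\nabla\mathcal L(\theta_t)\|_2^2\le\eta$. Let $\mathbf a_t$ be independent noise with mean zero and covariance $\mathbf A$. With $\operatorname{sign}(0)=1$, the update is

$$
\theta_{t+1}=\theta_t-\gamma\operatorname{sign}\Bigl(\sum_{j=1}^B\operatorname{Clip}(\mathbf g_{t,j})+\mathbf a_t\Bigr),
\qquad\gamma=(T\|\vec\beta\|_1)^{-1/2}.
$$

Write

$$
R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|_1,
\qquad
D=\sqrt{\|\vec\beta\|_1}\left(\mathcal L(\theta_0)-\mathcal L^*+\tfrac12\right).
$$

**The published bound.** JHY's Theorem 3.6, with the choices $B=T$ and $\|\mathbf g_{t,j}\|_2^2\le G_2$ from their appendix, asserts

$$
R_T\le\frac{D+2\xi+2\sqrt{\operatorname{Tr}\mathbf A}}{\sqrt T}. \tag{9}
$$

The statement leaves the constant $\xi$ unspecified, and their appendix sets $\xi^2=G_2+\eta$. Appendix E shows that no constant $\xi$ works in general when clipping is active. It also shows that $\xi^2=G_2+\eta$ fails even without clipping. The first obstruction is the known bias of clipping; see Koloskova et al. (2023).

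**Theorem 3.4 (Convergence with clipping and noise).** *Let $\mathbf b_t=\mathbb E[\operatorname{Clip}(\mathbf g_{t,1})\mid\theta_t]-\nabla\mathcal L(\theta_t)$. Then*

$$
R_T\le\frac D{\sqrt T}
+\sqrt{N\left(\frac\eta B+\frac{\operatorname{Tr}\mathbf A}{B^2}\right)}
+\frac2T\sum_{t=0}^{T-1}\mathbb E\|\mathbf b_t\|_1. \tag{10}
$$

*In particular, if $B=T$ and $\|\mathbf g_{t,j}\|_2^2\le G_2\le C^2$, then (9) holds for every $T$ with $\xi=\max\{\sqrt{N\eta}/2,\;N\sqrt{G_2}/4\}$.*

## 4. Numerical Results

Table 1 evaluates the formulas above at $\lambda=1$ and $q=250/60000$, the rate in JHY's MNIST experiments. Every row satisfies the hypothesis of (1).

*Table 1. Log-moments divided by $q^2$. The last two columns are rounded values of the exact limits as $N\to\infty$.*

| $s$ | Claimed in (1) | Rescaled, from (5) | Sampled, from (7) |
|---|---|---|---|
| 1 | 0.04 | 0.25 | 0.284 |
| 0.5 | 0.16 | 1 | 1.72 |
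| 0.25 | 0.64 | 4 | 53.6 |
| 0.2 | 1 | 6.25 | 515 |

JHY report calibrating their experiments with their equation (19), which never exceeds the rescaled moment. Their Table 4 lists a noise standard deviation of $0.38$ at $\epsilon=6.4$, corresponding to $s\approx0.21$. The gap between the two models is therefore large at noise levels they use. We have not run their code or trained any models.

## 5. Discussion

**Where the published proof fails.** Step (a) in JHY's equation (28) requires

$$
\log(e^u+e^{-u})\le u^2/50,\qquad u=\frac{\lambda q}{2s\sqrt N}.
$$

This fails for every $0\le u\le50$, because the left side exceeds $u$.

Their proposed maximizer $\mathbf x=-\mathbf y$ is also incorrect. For $N=\lambda=1$ and $h>0$, the pair $(h/2,-h/2)$ has log-moment $\log(2\cosh h-1)$. The pair $(0,-h)$ has the larger log-moment $\log\cosh^2h$. Formula (4) applies to every pair, so our proof needs no maximizer.

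**Logistic vs. Gaussian.** The quantity $\Gamma(\lambda)$ equals the log-moment of the sampled Gaussian mechanism with noise multiplier $\sigma=2s$ (Mironov et al., 2019). The matching Logistic scale is therefore $\sigma/2$, where JHY obtain $\sigma/\sqrt{50}$. Its variance is $\pi^2\sigma^2/12\approx0.82\sigma^2$. This saving does not show that Logistic noise is better, because the Gaussian moment here ignores the privacy gained by taking signs.

## 6. Conclusion

The published moment bound for DP-signLoSGD is false. In the model of the original calculation, one mean-value identity proves the bound with denominator $8$ and shows that it cannot be improved. The same identity, combined with known sampling arguments, gives a valid accountant for the Poisson-sampled algorithm.

**Future works.** We have not determined the exact worst-case moments at fixed $N$. It also remains to repeat the empirical comparison with valid accounting for both noise distributions.

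## Impact Statement

Underestimating privacy moments can lead to adding too little noise. Privacy budgets computed from (1), or from a rescaled moment in place of a sampled one, should be recomputed before use on sensitive data.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. In *CCS*, 2016.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

Cesar, M. and Rogers, R. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In *ALT*, 2021. arXiv:2004.07223.

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. In *ICML*, 2020.

Dong, J., Durfee, D., and Rogers, R. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020.

Geumlek, J., Song, S., and Chaudhuri, K. Rényi differential privacy mechanisms for posterior sampling. In *NeurIPS*, 2017. arXiv:1710.00892.

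Harrison, C. and Manurangsi, P. Exact zCDP characterizations for fundamental differentially private mechanisms. In *FORC*, 2026. arXiv:2510.25746.

Jang, J., Hwang, S., and Yang, H. J. Rethinking DP-SGD in discrete domain: Exploring Logistic distribution in the realm of signSGD. In *ICML*, PMLR 235, pp. 21241–21265, 2024.

Jin, R. and Dai, H. Noisy SIGNSGD is more differentially private than you (might) think. In *ICML*, PMLR 267, pp. 27957–27978, 2025.

Koloskova, A., Hendrikx, H., and Stich, S. U. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *ICML*, 2023. arXiv:2305.01588.

Mironov, I., Talwar, K., and Zhang, L. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

Rogers, R. and Steinke, T. A better privacy analysis of the exponential mechanism. DifferentialPrivacy.org, 2021. https://differentialprivacy.org/exponential-mechanism-bounded-range/

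Steinke, T. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

Zhu, Y. and Wang, Y.-X. Poisson subsampled Rényi differential privacy. In *ICML*, 2019.

## A. Proof of Theorem 3.1

*Proof.* Fix $\mathbf x,\mathbf y$, and put $\mathbf h=\mathbf x-\mathbf y$ and $f(t)=\Lambda_t(P_{\mathbf x}\|P_{\mathbf y})$. Substituting (2) into (3) gives

$$
f(t)=\sum_{i=1}^N\Bigl[\log\cosh(x_i+th_i)-(1+t)\log\cosh x_i+t\log\cosh y_i\Bigr].
$$

Since $f(-1)=f(0)=0$, the function $f(t)-\frac{t(t+1)}{\lambda(\lambda+1)}f(\lambda)$ vanishes at $-1$, $0$, and $\lambda$. By Rolle's theorem, applied twice, its second derivative vanishes at some $\tau\in(-1,\lambda)$. Thus

$$
f(\lambda)=\frac{\lambda(\lambda+1)}2f''(\tau)
=\frac{\lambda(\lambda+1)}2\sum_{i=1}^N\frac{h_i^2}{\cosh^2(x_i+\tau h_i)},
$$

which is (4).

The upper bound in (5) follows from $\cosh\ge1$ and $\|\mathbf h\|_2\le q/(2s)$.

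For the lower bound, take $\mathbf y=\mathbf0$ and $x_i=q/(2s\sqrt N)$. Then $\|\mathbf h\|_2=q/(2s)$ and $0<x_i+\tau h_i<(\lambda+1)q/(2s\sqrt N)$. ∎

## B. Proof of Corollary 3.2

*Proof.* If $(\lambda+1)q\le3s\sqrt N$, the argument of $\operatorname{sech}$ in (5) is at most $3/2$. The first assertion follows from $8\cosh^2(3/2)<45$.

For the second, (2) gives $|\partial_{x_i}\log P_{\mathbf x}(\mathbf v)|=|v_i-\tanh x_i|\le2$. For every admissible pair, therefore,

$$
\log\frac{P_{\mathbf x}(\mathbf v)}{P_{\mathbf y}(\mathbf v)}\le2\|\mathbf x-\mathbf y\|_1\le\frac{q\sqrt N}s.
$$

Hence $\alpha_N^{\rm res}(\lambda)\le\lambda q\sqrt N/s$. This is at most $\lambda(\lambda+1)q^2/(50s^2)$ when $(\lambda+1)q\ge50s\sqrt N$. ∎

## C. Proof of Theorem 3.3

*Proof.* **Reduction to one record.** Condition on which of the records common to both datasets are sampled. The two output laws are then mixtures, with the same weights, of pairs

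$$
P_{\mathbf y}\quad\text{and}\quad M=(1-q)P_{\mathbf y}+qP_{\mathbf x},
\qquad\|\mathbf x-\mathbf y\|_2\le\frac1{2s}.
$$

The function $(a,b)\mapsto b(a/b)^{\lambda+1}$ is jointly convex for $a,b>0$, being the perspective of a convex function. It therefore suffices to bound (3) for one such pair, in both orders.

Let $r=P_{\mathbf x}/P_{\mathbf y}$, and take expectations under $P_{\mathbf y}$. Define functions on $(0,\infty)$ by

$$
U(r)=(1-q+qr)^{\lambda+1},\qquad V(r)=rU(1/r),\qquad W(r)=(1-q+qr)^{-\lambda}.
$$

Then $\Lambda_\lambda(M\|P_{\mathbf y})=\log\mathbb EU(r)$ and $\Lambda_\lambda(P_{\mathbf y}\|M)=\log\mathbb EW(r)$.

**First order of the datasets.** For integers $k\ge2$, apply (4) at order $k-1$ to $(\mathbf x,\mathbf y)$ and to $(\mathbf y,\mathbf x)$. This gives

$$
\mathbb Er^k\le e^{ck(k-1)},\qquad\mathbb Er^{1-k}\le e^{ck(k-1)}.
$$

Both are equalities for $k=0,1$. The binomial theorem now yields

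$$
\mathbb EU(r)\le e^{\Gamma(\lambda)},\qquad\mathbb EV(r)\le e^{\Gamma(\lambda)}. \tag{11}
$$

**Reverse order.** This step follows Steinke (2022). Put $\kappa=\lambda(\lambda+1)q^2$. Weighted AM–GM gives $1-q+qr\ge r^q$. Since $V''(r)=r^{-3}U''(1/r)$, we obtain

$$
U''(r)\ge\kappa r^{q(\lambda-1)},\qquad
V''(r)\ge\kappa r^{-3-q(\lambda-1)},\qquad
W''(r)\le\kappa r^{-q(\lambda+2)}.
$$

Let $w=q(2\lambda+1)/(3+2q(\lambda-1))$. Then $w\in(0,1]$ because $q\le1$, and

$$
(1-w)q(\lambda-1)-w\bigl(3+q(\lambda-1)\bigr)=-q(\lambda+2).
$$

A second use of AM–GM gives $(1-w)U''+wV''\ge W''$. Thus $H=(1-w)U+wV-W$ is convex, and Jensen's inequality gives $\mathbb EH(r)\ge H(\mathbb Er)=H(1)=0$. Together with (11), this proves $\mathbb EW(r)\le e^{\Gamma(\lambda)}$.

**Sharpness.** Give all common records gradient zero, and give the extra record gradient $C\mathbf1/\sqrt N$. Then $\mathbf y=\mathbf0$ and $x_i=1/(2s\sqrt N)$. By (4), $\mathbb Er^k\to e^{ck(k-1)}$ for each fixed $k$ as $N\to\infty$. Hence $\mathbb EU(r)\to e^{\Gamma(\lambda)}$.

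**The estimates in (6).** Jensen's inequality gives $\Gamma(\lambda)\ge c\,\mathbb E[K(K-1)]=c\kappa$.

For the other side, let $J\sim\operatorname{Binomial}(\lambda-1,q)$. Use $\log u\le u-1$, then $e^u-1\le ue^u$, and finally $k(k-1)\binom{\lambda+1}k=\lambda(\lambda+1)\binom{\lambda-1}{k-2}$. These give

$$
\Gamma(\lambda)\le c\,\mathbb E\bigl[K(K-1)e^{cK(K-1)}\bigr]
=c\kappa\,\mathbb Ee^{c(J+2)(J+1)}.
$$

Since $J\le\lambda-1$, we have $(J+2)(J+1)\le2+(\lambda+2)J$. The formula $\mathbb Ee^{uJ}=(1-q+qe^u)^{\lambda-1}$ completes the proof. ∎

## D. Proof of Theorem 3.4

The descent argument is that of Bernstein et al. (2018). We estimate the inner product directly, as is done for normalized SGD by Cutkosky and Mehta (2020), so no sign-error probabilities are needed.

*Proof.* Condition on the past, and write $\mathbb E_t$ for the conditional expectation. Put

$$
\mathbf d=\nabla\mathcal L(\theta_t),\qquad
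\mathbf z=\frac1B\Bigl(\sum_j\operatorname{Clip}(\mathbf g_{t,j})+\mathbf a_t\Bigr),\qquad
\boldsymbol\mu=\mathbb E_t\mathbf z=\mathbf d+\mathbf b_t.
$$

We have $\langle\mathbf d,\operatorname{sign}\mathbf z\rangle\ge\|\mathbf z\|_1-\|\mathbf z-\mathbf d\|_1$. Also, $\mathbb E_t\|\mathbf z\|_1\ge\|\boldsymbol\mu\|_1$ by Jensen's inequality. The triangle inequality then gives

$$
\mathbb E_t\langle\mathbf d,\operatorname{sign}\mathbf z\rangle
\ge\|\mathbf d\|_1-2\|\mathbf b_t\|_1-\mathbb E_t\|\mathbf z-\boldsymbol\mu\|_1. \tag{12}
$$

Clipping is projection onto a ball, so it is 1-Lipschitz. Each clipped gradient therefore has total variance at most $\mathbb E_t\|\operatorname{Clip}(\mathbf g_{t,j})-\operatorname{Clip}(\mathbf d)\|_2^2\le\eta$. By Cauchy–Schwarz and independence,

$$
\mathbb E_t\|\mathbf z-\boldsymbol\mu\|_1\le\sqrt{N\left(\eta/B+\operatorname{Tr}\mathbf A/B^2\right)}. \tag{13}
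$$

On the other hand, (8) gives

$$
\langle\mathbf d,\operatorname{sign}\mathbf z\rangle
\le\frac{\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})}\gamma+\frac{\gamma\|\vec\beta\|_1}2.
$$

The average of the right side over $t$ telescopes to at most $D/\sqrt T$. Taking expectations and using (12) and (13) proves (10).

For the final assertion, clipping is inactive, so $\mathbf b_t=\mathbf0$. If $T\ge N/4$, the middle term of (10) is at most

$$
\sqrt{\frac{N\eta}T}+\frac{\sqrt{N\operatorname{Tr}\mathbf A}}T
\le\frac{2\xi+2\sqrt{\operatorname{Tr}\mathbf A}}{\sqrt T}.
$$

If $T<N/4$, then $R_T\le\sqrt{NG_2}\le N\sqrt{G_2}/(2\sqrt T)\le2\xi/\sqrt T$. Thus (9) holds in both cases. ∎

## E. Counterexamples to the Published Convergence Bound

Both examples satisfy JHY's Assumptions C.1–C.4. We normalize $\mathcal L$ as the mean per-example loss, consistently with their use of $\nabla\mathcal L$ as the expected gradient.

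**Active clipping.** Let $N=C=\theta_0=1$, and use Logistic noise of any fixed scale. Take the per-example loss $\log\cosh\theta+z\theta$, where $z=\pm2$ with equal probability. Then $\mathcal L(\theta)=\log\cosh\theta$, and we may take $\mathcal L^*=0$, $\beta_1=1$, $\eta=4$, and $G_2=9$.

The clipped gradient equals $z/2$ at every $\theta$. Hence $\theta_t-1$ is a symmetric random walk, and $\Pr(\theta_t\ge1)\ge1/2$. It follows that

$$
R_T\ge\tfrac12\tanh1>0.38\qquad\text{for every }T.
$$

The right side of (9) tends to zero for any constant $\xi$, so (9) fails for large $T$.

**Dependence on dimension.** Let every per-example loss equal $\mathcal L(\theta)=N^{-1}\sum_i\log\cosh\theta_i$. Take $C=1$, $\theta_0=\mathbf1$, and $B=T=9$. Let the noise coordinates be $N^{-3/4}l_i$, with independent standard Logistic variables $l_i$. Clipping is inactive, and

$$
\mathcal L^*=0,\qquad\beta_i=\frac1N,\qquad\eta=0,\qquad G_2=\frac1N,\qquad\operatorname{Tr}\mathbf A=\frac{\pi^2}{3\sqrt N}.
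$$

With $\xi^2=G_2+\eta$, the right side of (9) tends to $(\log\cosh1+1/2)/3<0.32$ as $N\to\infty$.

All coordinates have the same law, and each moves by $-\frac13\operatorname{sign}(l_i+9N^{-1/4}\tanh\theta_i)$. For a fixed coordinate, with probability tending to one, all nine signs agree with the signs of the noise alone. That coordinate therefore converges in law to a symmetric random walk started at $1$. Thus $\liminf_{N\to\infty}R_9\ge\frac12\tanh1>0.38$, which contradicts (9) for large $N$.
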